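# A least squares proof of the convergence rates for discretely observed diffusions with general information rates

Claude

*Autonomous unpublished manuscript*

**Abstract** Shimizu (2012) obtained consistency and rates of convergence for a weighted quasi-likelihood estimator of a possibly non-ergodic diffusion. We give a short proof that needs only a quadratic identity and Chebyshev's inequality. One error bound yields both consistency and the rates, whichever information grows faster. The main theorem is proved under its original hypotheses. Some companion statements omit conditions used in their original proofs. We identify these conditions and give two counterexamples.

**Keywords** Non-ergodic diffusions · Discrete observations · Weighted least squares · Consistency · Rates of convergence

## 1 Introduction

### 1.1 Model

Let $X$ be a one-dimensional Markov process solving

$$dX_t=\mu_0U(X_t)\,dt+\sqrt{\sigma_0}\,V(X_t)\,dW_t,$$

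where $W$ is a Wiener process independent of $X_0$, the functions $U,V$ are measurable, and $\inf_x|V(x)|>0$. The unknown $\vartheta_0=(\mu_0,\sigma_0)$ is interior to $\Theta=\Xi\times\Pi$, where $\Xi\subset\mathbb R$ and $\Pi\subset(0,\infty)$ are compact intervals. The data are $X_{ih}$, $0\le i\le n$, with $h=h_n>0$.

Put $T=T_n=nh$, $\Delta_iX=X_{ih}-X_{(i-1)h}$, and $f_i=f(X_{ih})$ for a function $f$ of the state. We write $a\lesssim b$ if $a\le cb$ for a nonrandom constant $c$ independent of $n$, $i$ and the state. Fix a measurable function $C\ge1$ with $|U|+|V|\lesssim C$, and let $S=U^2/V^2$.

### 1.2 Inference without ergodicity

For ergodic diffusions, the drift and diffusion parameters can be estimated at rates $\sqrt T$ and $\sqrt n$ (Kessler 1997). Jacod (2006) reached these rates without recurrence. Shimizu (2012) allowed the two weighted informations to have general orders $\beta$ and $\gamma$, and obtained the rates $\sqrt\beta$ and $\sqrt{\gamma/h}$. Labels beginning with S refer to that paper.

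Shimizu's proof, the only one we know, rests on two general propositions on M-estimators and five lemmas. It derives consistency from uniform convergence of contrasts, and then the rates from the score and uniform convergence of the Hessian. This is done twice, according as $\beta/\gamma$ is bounded or divergent.

We instead compare the residual sum of squares at the estimator with its value at $\mu_0$. This bounds both errors at once, even when the estimator lies on the boundary of $\Theta$. It requires no preliminary consistency, uniform limit theorem, Hessian or division into cases.

The ingredients are classical. The comparison is the "basic inequality" of least squares (van de Geer 2000). Expressing an error as a martingale divided by an information is standard in stochastic regression (Lai and Wei 1982) and for continuously observed diffusions (e.g. Höpfner and Zeller 2017). The separation of $\mu$ from $\sigma$ appears in Huzak (2016) and in Shimizu's formulas (S10)–(S11) for the unconstrained minimizer. Our conditional moment estimates are of the kind Shimizu uses for the score.

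The main theorem, that is, the joint consistency in Theorem S1 and the joint rate in Theorem S2, is proved with exactly the printed hypotheses. We also recover everything else that the original arguments establish. For these other assertions, the printed statements need three qualifications.

1. Consistency of a single component (the first claims of Theorems S1, S3 and S4) is proved here when $\inf_nT_n>0$ or $C$ is locally bounded. The original proofs tacitly use consequences of this condition, and Theorem S3 fails without it (Sect. 4.2).
2. The rate in Theorem S3 is false as printed (Sect. 4.1). We prove it under a weaker form of the condition its proof borrows from Theorem S2.
3. The proof of the rate in Theorem S4 uses $nh/\gamma=O(1)$ at (S47), which is not among its hypotheses. We use a weaker condition that holds in all of Shimizu's examples for that theorem. We do not decide whether it can be dropped for arbitrary measurable coefficients.

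Sections 2 and 3 contain the setting and the results, Sect. 4 the counterexamples, and Sect. 5 some remarks. The proofs are in Sect. 6. Appendix A verifies the condition in item 3.

## 2 The class of processes

Fix $k\ge0$ and deterministic positive sequences $\beta=\beta_{n,k}$ and $\gamma=\gamma_{n,k}$. Set

$$\mathcal I_n=\frac1\beta\int_0^T\frac{S(X_s)}{C^k(X_s)}\,ds,\qquad \mathcal J_n=\frac1\gamma\int_0^T\frac{ds}{C^k(X_s)}.$$

**Definition 1** (Shimizu 2012) We write $X\in\mathcal D_k(\beta,\gamma)$ if $\mathcal I_n$, $\mathcal J_n$, $\mathcal I_n^{-1}$ and $\mathcal J_n^{-1}$ are tight.

## 3 The estimator and its asymptotic properties

Given twice differentiable functions $\kappa_n$ on $\Xi$, let $\hat\vartheta=(\hat\mu,\hat\sigma)$ be any measurable minimizer over $\Theta$ of

$$Q_n(\mu,\sigma)=\sum_{i=1}^n\frac1{C_{i-1}^k}\left[\frac{(\Delta_iX-\kappa_n(\mu)U_{i-1})^2}{h\sigma V_{i-1}^2}+\log\sigma\right].$$

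To match the original statements, we call $\beta/\gamma=O(1)$ *Case 1* and $\beta/\gamma\to\infty$ *Case 2*.

### 3.1 Assumptions

Let $\mathcal F_i$ be the $\sigma$-field generated by $X_0,X_h,\dots,X_{ih}$, and write $E_i=E[\,\cdot\mid\mathcal F_i]$. Put $\rho_i=\Delta_iX-\kappa_n(\mu_0)U_{i-1}$. By the Markov property, the conditional moments of $\rho_i$ given $\mathcal F_{i-1}$ equal those given $X_{(i-1)h}$.

Throughout, $X\in\mathcal D_k(\beta,\gamma)$ and the following four assumptions of Shimizu (2012) are in force.

**Assumption 1** $\sup_{\mu\in\Xi}|\partial_\mu^j(\kappa_n(\mu)-h\mu)|=O(h^2)$ for $j=0,1,2$.

**Assumption 2** For some functions $R_1,R_2,R_4$,

$$|E_{i-1}\rho_i|\lesssim R_{1,i-1}h^{3/2},\quad |E_{i-1}\rho_i^2-h\sigma_0V_{i-1}^2|\lesssim R_{2,i-1}h^2,\quad E_{i-1}\rho_i^4\lesssim R_{4,i-1}h^2.$$

**Assumption (H[k])** The functions $R_1UC^{-k}$, $R_2C^{-k}$ and $R_4C^{-2k}$ are bounded.

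**Assumption (LLN)** The sums

$$G=h\sum_{i=1}^nC_{i-1}^{-k},\qquad A=h\sum_{i=1}^nS_{i-1}C_{i-1}^{-k}$$

satisfy (LLN1) $G/\gamma-\mathcal J_n\to0$ and (LLN2) $A/\beta-\mathcal I_n\to0$ in probability.

The fluctuations of $\hat\sigma$ are governed by

$$K_n=\sum_{i=1}^n\frac{E_{i-1}\rho_i^4}{C_{i-1}^{2k}V_{i-1}^4}.$$

Assumptions 2 and (H[k]) give $K_n\lesssim nh^2$. The next two conditions are imposed only where named, and the main theorem uses neither.

**(W)** Either $\inf_nT_n>0$ or $C$ is locally bounded.

**(K)** $K_n=O_P(h\gamma)$.

Note that $nh/\gamma=O(1)$ implies (K).

### 3.2 An error bound for both cases

**Theorem 1** *Let $h\to0$, and let $v=v_n$ be positive numbers with $K_n=O_P(v^2)$. The choice $v=\sqrt n\,h$ is always allowed. Then*

$$\hat\mu-\mu_0=O_P\!\left(\frac1{\sqrt\beta}+\frac{nh^{3/2}}\beta\right),\qquad \hat\sigma-\sigma_0=O_P\!\left(\frac{v+h+nh^2}{\gamma}\right).\tag{1}$$

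*The first bound does not require (LLN1).*

### 3.3 Results for Case 1

Parts (a) and (b) below form the main theorem.

**Theorem 2** (Theorems S1 and S2) *Suppose that $\beta/\gamma=O(1)$, $h\to0$ and $nh^2/\gamma\to0$.*

*(a) If $(1+nh^{3/2})/\beta\to0$, then $\hat\vartheta\to\vartheta_0$ in probability.*

*(b) If, in addition, $nh^{3/2}/\sqrt\beta\to0$ and $nh/\gamma=O(1)$, then*

$$\left(\sqrt\beta\,(\hat\mu-\mu_0),\ \sqrt{\gamma/h}\,(\hat\sigma-\sigma_0)\right)\tag{2}$$

*is tight.*

*(c) Under (W), $\hat\sigma$ is consistent without the conditions in (a) and (b).*

### 3.4 Results for Case 2

**Theorem 3** (Theorems S3 and S4, amended) *Suppose that $\beta/\gamma\to\infty$.*

*(a) Let $h\to0$. If $nh^{3/2}/\beta\to0$ and (W) holds, then $\hat\mu$ is consistent. If $nh^{3/2}=O(\sqrt\beta)$, then $\sqrt\beta(\hat\mu-\mu_0)$ is tight. Neither assertion requires (LLN1).*

*(b) Let $h/\gamma\to0$ and $nh^{3/2}=O(\sqrt\gamma)$. Then $\sqrt\beta(\hat\mu-\mu_0)$ is tight. Under (W), $\hat\sigma$ is consistent. Under (K), $\hat\sigma$ is consistent and (2) is tight.*

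Theorem S4 assumes the tightness of $\sqrt\beta(\hat\mu-\mu_0)$, whereas here it is a conclusion. Limit laws follow in both cases from one expansion.

**Corollary 1** *Assume the hypotheses of Theorem 2(b), or those of Theorem 3(b) with (W) and (K). Then the vector (2) equals*

$$-\left(\frac{\sigma_0}{2\mathcal I_n}\frac{\partial_\mu Q_n(\vartheta_0)}{\sqrt\beta},\ \frac{\sigma_0^2}{\mathcal J_n}\sqrt{\frac h\gamma}\,\partial_\sigma Q_n(\vartheta_0)\right)+o_P(1).$$

If the normalized scores and $(\mathcal I_n,\mathcal J_n)$ converge jointly in law, continuous mapping gives Corollaries S1 and S2, with a minus sign that is omitted there.

## 4 Examples

In both examples $V=1$, $\sigma_0=1$, $X_0=0$ and $\kappa_n(\mu)=h\mu$. Completing the square shows that, when $A>0$, $\hat\mu$ is the point of $\Xi$ nearest to $\mu_0+M/A$, where $M=\sum_iC_{i-1}^{-k}U_{i-1}\rho_i$.

Both examples satisfy the printed hypotheses of Theorem S3. These are Case 2, $h\to0$, $nh^{3/2}/\beta\to0$, and the standing assumptions other than (LLN1).

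### 4.1 A non-recurrent Ornstein–Uhlenbeck process

Take $U(x)=x$, $\mu_0=1$, $C(x)=\sqrt{1+x^2}$, $k=2$ and $h=n^{-1/4}$. Almost surely, $e^{-t}X_t=\int_0^te^{-s}dW_s$ has a nonzero limit. Hence $S(X_t)/C^2(X_t)\to1$ and $0<\int_0^\infty C^{-2}(X_t)\,dt<\infty$. It follows that $X\in\mathcal D_2(T,1)$ and that (LLN2) holds. Also $nh^{3/2}/\beta=\sqrt h\to0$.

Let $c=e^h-1-h\sim h^2/2$. Given $\mathcal F_{i-1}$, the residual $\rho_i$ is normal with mean $cX_{(i-1)h}$ and variance $(e^{2h}-1)/2$. So Assumptions 2 and (H[2]) hold with $R_j=C^j$.

The conditional means of the terms of $M$ add up to $cA/h$. By (5) below, $M/A=c/h+O_P(T^{-1/2})$, which tends to zero in probability. Therefore

$$\sqrt\beta\,(\hat\mu-\mu_0)=\left(\tfrac12+o(1)\right)n^{1/8}+O_P(1),$$

which is not tight. The cause is the familiar bias of the Euler scheme (cf. Florens-Zmirou 1989).

### 4.2 A shrinking observation window

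Take $\mu_0=0$, so that $X=W$. Let $U(x)=|x|^{-1/4}$ with $U(0)=0$, and let $k=0$ and $h=n^{-2}$. Assumptions 2 and (H[0]) hold with $R_1=R_2=0$ and $R_4=3$. Put $\beta=T^{3/4}$ and $\gamma=T$. Then $\beta/\gamma\to\infty$ and $nh^{3/2}/\beta\to0$.

On $[0,1]\times\Omega$, the functions $U(W_{\lfloor ns\rfloor/n})$ converge almost everywhere to $U(W_s)$ and are bounded in $L^3$. They therefore converge in $L^2$. Brownian scaling now gives $X\in\mathcal D_0(\beta,\gamma)$ and (LLN2). It also shows that $M/\sqrt\beta$ converges in law to $\int_0^1U(W_s)\,dW_s$, which has positive variance. Since $\beta\to0$, the ratio $M/A$ does not tend to zero in probability. Thus $\hat\mu$ is inconsistent.

## 5 Concluding remarks

The bound (1) explains the sampling conditions. The terms $\beta^{-1/2}$ and $v/\gamma$ are martingale fluctuations. The terms $nh^{3/2}/\beta$ and $nh^2/\gamma$ bound the discretization biases. The term $h/\gamma$ is the cost of fitting one drift parameter.

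The bound for $\hat\sigma$ does not involve $\beta$, which is why neither parameter has to be treated first. The argument relies on the product form of the coefficients and makes no claim about general nonlinear parametrizations.

## 6 Proofs

### 6.1 An auxiliary result

We use an elementary case of the inequality of Lenglart (1977); compare Genon-Catalot and Jacod (1993, Lemma 9).

**Lemma 1** *For each $n$, let $\xi_i$ be $\mathcal F_i$-measurable with $q_i=E_{i-1}\xi_i^2<\infty$ a.s. If $\sum_{i\le n}q_i=O_P(a^2)$ for positive numbers $a=a_n$, then $\sum_{i\le n}(\xi_i-E_{i-1}\xi_i)=O_P(a)$.*

*Proof* For $L>0$, multiply the $i$th centered term by the $\mathcal F_{i-1}$-measurable indicator of $\{q_1+\dots+q_i\le La^2\}$. The new terms are orthogonal, and their sum has second moment at most $La^2$. Chebyshev's inequality gives

$$P\Big(\Big|\sum_i(\xi_i-E_{i-1}\xi_i)\Big|>La\Big)\le\frac1L+P\Big(\sum_iq_i>La^2\Big).\qquad\square$$

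### 6.2 Proof of Theorem 1

Put $w_i=C_{i-1}^{-k}\le1$, $u_i=U_{i-1}/V_{i-1}$ and $e_i=\rho_i/V_{i-1}$. Since $\inf|V|>0$, Assumptions 2 and (H[k]) give

$$|w_iu_iE_{i-1}e_i|\lesssim h^{3/2},\qquad w_i|E_{i-1}e_i^2-\sigma_0h|\lesssim h^2.\tag{3}$$

We have $A=h\sum w_iu_i^2$ and $G=h\sum w_i$. By Definition 1 and (LLN),

$$A/\beta,\quad\beta/A,\quad G/\gamma,\quad\gamma/G\quad\text{are }O_P(1).\tag{4}$$

In particular $P(A>0)\to1$, and we work on this event after applying Lemma 1.

*Two sums.* Let

$$M=\sum_iw_iu_ie_i,\qquad N=\sum_iw_i(e_i^2-\sigma_0h).$$

Write $M=B+Z$ with $B=\sum w_iu_iE_{i-1}e_i$. By (3), $w_iE_{i-1}e_i^2\lesssim h$, so $\sum E_{i-1}(w_iu_ie_i)^2\lesssim A$. Also $\sum E_{i-1}(w_ie_i^2)^2=K_n$. Bounding the conditional means by (3) and the centered sums by Lemma 1, we get

$$|B|\lesssim nh^{3/2},\qquad Z=O_P(\sqrt\beta),\qquad N=O_P(v+nh^2).\tag{5}$$

*The identity.* Let $d(\mu)=(\kappa_n(\mu)-\kappa_n(\mu_0))/h$ and $D(\mu)=2Md(\mu)-Ad(\mu)^2$. Expanding $\sum w_i(e_i-hd(\mu)u_i)^2$ gives

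$$hQ_n(\mu,\sigma)=\frac{\sigma_0G+N-hD(\mu)}{\sigma}+G\log\sigma.\tag{6}$$

By Assumption 1, $d'=1+O(h)$ uniformly on $\Xi$. Hence $\hat d=d(\hat\mu)$ equals $(1+O(h))(\hat\mu-\mu_0)$. It is bounded because $\Xi$ is compact.

*The drift.* By (6), $\hat\mu$ maximizes $D$. So $D(\hat\mu)\ge D(\mu_0)=0$, which implies

$$|\hat d|\le2|M|/A.$$

With (4) and (5), this proves the first bound in (1), without using (LLN1).

*The diffusion coefficient.* Since $2Z\hat d-A\hat d^2\le Z^2/A$,

$$0\le D(\hat\mu)\le Z^2/A+2|B\hat d|=O_P(1+nh^{3/2}).$$

By (6), $\hat\sigma$ minimizes $s/\sigma+\log\sigma$ over $\Pi$, where $s=\sigma_0+(N-hD(\hat\mu))/G$. The derivative of this function is $(\sigma-s)/\sigma^2$, so $\hat\sigma$ is the point of $\Pi$ nearest to $s$. As $\sigma_0\in\Pi$,

$$|\hat\sigma-\sigma_0|\le|s-\sigma_0|\le\frac{|N|+hD(\hat\mu)}G=O_P\!\left(\frac{v+h+nh^2}\gamma\right).\qquad\square$$

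### 6.3 Proof of Theorem 2

Taking $v=\sqrt n\,h$ in (1), we see that $\hat\sigma$ is consistent whenever

$$nh^2/\gamma\to0\quad\text{and}\quad nh^2/\gamma^2\to0.\tag{7}$$

For any admissible $v$, (1) shows that the two components of (2) are

$$O_P\!\left(1+\frac{nh^{3/2}}{\sqrt\beta}\right),\qquad O_P\!\left(\frac v{\sqrt{h\gamma}}+\sqrt{\frac h\gamma}+\frac{nh^{3/2}}{\sqrt\gamma}\right).\tag{8}$$

(a) The consistency of $\hat\mu$ is immediate from (1). Since $\gamma\gtrsim\beta\to\infty$, (7) holds.

(b) Take $v=\sqrt n\,h$. Every term in (8) is bounded, because $nh\lesssim\gamma$ and $nh^{3/2}\lesssim\sqrt\beta\lesssim\sqrt\gamma$. This completes the proof of the main theorem.

(c) Under (W), $\gamma\mathcal J_n\ge Y\min(1,T)$ for an a.s. positive variable $Y$ independent of $n$. Indeed, take $Y=\int_0^{\inf_nT_n}C^{-k}(X_t)\,dt$ under the first alternative, and $Y=\inf_{t\le1}C^{-k}(X_t)$ under the second. As $\mathcal J_n$ is tight,

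$$\gamma\gtrsim\min(1,nh).\tag{9}$$

Hence $nh^2/\gamma^2\lesssim nh^2/\gamma+1/n$, and (7) holds. $\square$

### 6.4 Proof of Theorem 3

(a) Tightness follows from (8). For consistency, by (1) it suffices to show that (W) implies $\beta\to\infty$. If $C$ is locally bounded and $T_n\le1$, then

$$\beta/\gamma\le\mathcal I_n^{-1}\mathcal J_n\sup_{t\le1}S(X_t).$$

The right side is tight, so in Case 2 this happens for only finitely many $n$. Thus $\inf_nT_n>0$ under either alternative of (W). Then (9), whose proof did not use Case 1, gives $\gamma\gtrsim1$. Hence $\beta\to\infty$.

(b) Since $\gamma\mathcal J_n\le nh$, we have $n^2h^3\lesssim\gamma\lesssim nh$. So $h\to0$ and Theorem 1 applies. The first bound in (8) is $O_P(1)$ because $\gamma\lesssim\beta$. Next, $nh^2/\gamma\lesssim\sqrt{h/\gamma}\to0$, so (W) gives (7) through (9). Under (K), take $v=\sqrt{h\gamma}$ in (8). This gives tightness of (2), and hence consistency of $\hat\sigma$ because $h/\gamma\to0$. $\square$

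### 6.5 Proof of Corollary 1

Both estimators are consistent, so $\hat\vartheta$ is interior with probability tending to one. On this event, $\hat\sigma=s$ and $D'(\hat\mu)=0$, whence $\hat d=M/A$ and $D(\hat\mu)=M^2/A$.

The hypotheses give $h/\gamma\to0$ and, by (5), $M=O_P(\sqrt\beta)$ and $N=O_P(\sqrt{h\gamma})$. So (2) equals

$$\left(\frac\beta A\frac M{\sqrt\beta},\ \frac\gamma G\frac N{\sqrt{h\gamma}}\right)+o_P(1).$$

By (6), $\partial_\mu Q_n(\vartheta_0)=-2d'(\mu_0)M/\sigma_0$ and $\partial_\sigma Q_n(\vartheta_0)=-N/(h\sigma_0^2)$. Substituting these and using (LLN) finishes the proof. $\square$

## Appendix A: The fourth-moment condition

**Proposition 1** *Under the hypotheses of Theorem 3(b), condition (K) holds if $k=0$. It also holds if $k\ge2$ and*

$$|U(x)-U(y)|+|V(x)-V(y)|\lesssim1+|x-y|.$$

This covers the Ornstein–Uhlenbeck, exponential growth and polynomial growth models of Sects. S4.3–S4.5. For these models, Theorem S4 holds as printed.

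*Proof* If $k=0$, then $nh/\gamma=\mathcal J_n$ is bounded, which gives (K).

Otherwise, let $g(t)=E_{i-1}|X_{(i-1)h+t}-X_{(i-1)h}|^4$, with the increment stopped when its modulus first reaches $m$. For $t\le h\le1$, the Hölder and Burkholder–Davis–Gundy inequalities and $\inf|V|>0$ give, uniformly in $m$,

$$g(t)\lesssim U_{i-1}^4h^4+V_{i-1}^4h^2+\int_0^tg(r)\,dr.$$

Apply Gronwall's lemma, and let $m\to\infty$ by Fatou's lemma. Since $\kappa_n(\mu_0)=O(h)$, we obtain $E_{i-1}e_i^4\lesssim S_{i-1}^2h^4+h^2$. For $k\ge2$, the products $w_iS_{i-1}$ are bounded, so $K_n\lesssim nh^4+hG$. Finally, $nh^4\le h(nh^{3/2})^2\lesssim h\gamma$ and $G=O_P(\gamma)$. $\square$
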